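# LEARNING PLANTED CONVEX AND MONOTONE NETWORKS OF FIXED ORDER WITH SEPARATED HYPERPLANES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A positive sum of bias-free ReLUs can be learned from Gaussian examples in polynomial time. We ask whether tractability survives when the neurons interact. We study homogeneous convex piecewise-linear networks whose gradient is a polynomial of degree at most $r$ in the signs of $k$ hidden linear forms. For fixed $r$, these include arbitrarily wide positive maxout and max-pooling networks, and input-convex networks of bounded depth and hidden fan-in. We assume that the hidden hyperplanes have inverse-polynomial angular separation, and that the average jump across each is at least inverse-polynomial. For every fixed $r$, we learn the function and all its hyperplanes in polynomial time, with exponent $O(r)$. No rank or genericity condition is needed, and the labels may be noisy. With noiseless labels the hyperplanes are recovered exactly. The approximate guarantee also holds for monotone threshold networks of order $r$ with positively independent first-layer weights. For that class the exponent is optimal, up to a constant factor, among statistical query algorithms. The moment matrices of these networks can be indefinite, so the arguments used for one hidden layer fail. We use conservation of trace in place of positivity, and show that a set of directions carrying the trace contains two that span a plane through a hidden normal.

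## 1 INTRODUCTION

The planted network
$$f(x)=\sum_{i=1}^k\mathrm{ReLU}(w_i^\top x),\qquad x\sim\mathcal N(0,I_d),$$
is now well understood. Anonymous (2026) recovers its weights in polynomial time under three conditions: bounded norms, constant angular separation, and positive independence. That work also shows that orienting the weights can be NP-hard after their hyperplanes are known. For prediction, Diakonikolas et al. (2026) and Zheng (2026) give fully polynomial algorithms with no geometric condition.

These results use the fact that each neuron acts alone. Every even Hermite moment is then proportional to a positive sum of rank-one tensors. Pooling or a second hidden layer destroys this structure, because a neuron now matters only where other neurons let it through. A single maximum of four linear forms already has an even part that is not a positive combination of absolute values. General algorithms for deeper networks take time exponential in the network size (Chen et al., 2021). This raises the question:

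> *Can wide planted networks with interacting neurons be learned in polynomial time, given only pairwise separation and a lower bound on the effect of each hyperplane?*

We answer yes for bias-free convex and monotone networks whose interactions have bounded order.

- **Convex networks of every fixed order.** We recover all hyperplanes and learn the function in time polynomial in the dimension, width, inverse separation, inverse average jump and inverse accuracy. With noiseless labels we find the hyperplanes exactly.
- **Monotone networks under positive independence.** The approximate guarantee extends to multilayer threshold networks whose first-layer weights lie in a common half-space with inverse-polynomial margin. Anonymous (2026) uses this condition to orient known hyperplanes. Here it serves to find them.
- **A moment method for indefinite moments.** Our main subroutine needs only a signed sum of gated hyperplanes with non-negligible total mass.

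## 2 NETWORKS OF BOUNDED ORDER

Let $d\ge2$, and let $u_1,\dots,u_k\in\mathbb R^d$ be pairwise non-collinear unit vectors. Write $s_i(x)=\operatorname{sign}(u_i^\top x)$ and $s_S=\prod_{i\in S}s_i$.

**Definition 2.1.** A *convex network of order $r$* is a convex function that, off the hyperplanes $u_i^\perp$, has the form
$$f(x)=\sum_{S\subseteq[k],\,|S|\le r}s_S(x)\,z_S^\top x,\qquad \sum_S\|z_S\|\le1. \tag{1}$$
A *monotone network of order $r$* is a function
$$f(x)=\sum_{S\subseteq[k],\,|S|\le r}c_S\,s_S(x),\qquad \sum_S|c_S|\le1, \tag{2}$$
where the polynomial $\sum_Sc_Ss_S$ is nondecreasing in each coordinate of $s\in\{\pm1\}^k$.

The coefficient bounds fix the scale. The *gate* of hyperplane $i$ is the function on $u_i^\perp$ given by
$$\psi_i=\sum_{T\not\ni i,\ |T|\le r-1}c_{i,T}\,s_T,\qquad c_{i,T}=\begin{cases}z_{T\cup\{i\}}^\top u_i&\text{for (1)},\\ c_{T\cup\{i\}}&\text{for (2)}.\end{cases} \tag{3}$$
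Across $u_i^\perp$, the gradient of (1) jumps by $2\psi_iu_i$, since continuity forces the jump to be normal. The value of (2) jumps by $2\psi_i$. Convexity or monotonicity gives $0\le\psi_i\le1$. Also $\sum_{i,T}|c_{i,T}|\le r$.

Let $\gamma_u$ be the standard Gaussian measure on $u^\perp$. For unit vectors, let $\operatorname{dist}(u,v)=\sqrt{1-(u^\top v)^2}$.

**Assumption 2.2 (Average jump).** $\mathbb E_{\gamma_{u_i}}\psi_i\ge\omega$ for every $i$.

**Assumption 2.3 (Angular separation).** $\operatorname{dist}(u_i,u_j)\ge\Delta$ for $i\ne j$.

**Assumption 2.4 (Positive independence, monotone case only).** $\|\sum_i\alpha_iu_i\|\ge\eta\sum_i\alpha_i$ for all $\alpha\ge0$.

We take $\omega,\Delta,\eta\in(0,1]$, and set $\eta=1$ in the convex case. After rescaling, Definition 2.1 covers the following architectures.

**One hidden layer.** Convex networks of order one are positive sums of ReLUs plus a linear term. Assumption 2.2 is then a lower bound on the weight norms.

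**Maxout and max-pooling.** Let $f=\sum_\ell\max_{0\le a\le r}w_{\ell a}^\top x$ (Goodfellow et al., 2013). Each linear piece of a unit lives on a cone with at most $r$ facets. The indicator of that cone is a product of at most $r$ factors $(1\pm s_i)/2$. So $f$ has order $r$, with $\sum_S\|z_S\|\le\sum_{\ell,a}\|w_{\ell a}\|$. The $u_i$ are the distinct edge directions of the polytopes $\operatorname{conv}\{w_{\ell0},\dots,w_{\ell r}\}$, and units may share them. Taking $w_{\ell0}=0$ gives ReLUs followed by max-pooling.

**Input-convex networks.** Consider a bias-free ReLU network in which each neuron receives an arbitrary linear form in $x$ and a nonnegative combination of earlier neurons (Amos et al., 2017). Suppose the depth and the number of earlier neurons read are bounded. Each neuron is then convex with boundedly many pieces, so it is a maxout unit. Any nonnegative combination of these neurons has bounded order.

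**Monotone threshold networks.** Take any positive combination of monotone Boolean circuits, each depending on at most $r$ of the signs $s_i$. If the first-layer weights are entrywise nonnegative, Assumption 2.4 holds with $\eta=d^{-1/2}$.

## 3 TWO LIMITS ON TRACTABILITY

**Positive output weights cannot replace convexity.** For a unit vector $v$, put $p_a=\sum_{b\le a}v_bx_b$. Then
$$\|x\|_1-|v^\top x|=\sum_a\big(|p_{a-1}|+|v_ax_a|-|p_a|\big)+\sum_a(1-|v_a|)|x_a|.$$
Every summand is nonnegative, so it equals its own ReLU. Hence any signed sum of absolute values, plus a known multiple of $\|x\|_1$, is a two-hidden-layer network with second-layer fan-in six and positive output weights. This class inherits the superpolynomial correlational query lower bounds of Diakonikolas et al. (2020).

**The exponent must grow with the order.** Take $u_i=e_i$ and $f=(\sum_is_i+s_S)/(d+1)$, with $|S|=r\ge2$. This monotone network satisfies the assumptions with $\omega=1/(d+1)$, $\Delta=1$ and $\eta=d^{-1/2}$. Learning it to error $1/(2d+2)$ identifies the parity $s_S$. For fixed $r$, this has statistical query complexity $d^{\Omega(r)}$ (Blum et al., 1994).

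## 4 TRACTABLE LEARNING AT EVERY FIXED ORDER

The learner knows $d,k,r,\omega,\Delta,\eta$ and a noise bound $\sigma$. It receives independent pairs $(x,y)$ with
$$x\sim\mathcal N(0,I_d),\qquad \mathbb E[y\mid x]=f(x),\qquad \operatorname{Var}(y\mid x)\le\sigma^2.$$

| Step | Operation |
|---|---|
| 1. Removal | Discount thin slabs around the hyperplanes already found. |
| 2. Lifting | Build a short list of high-degree polynomials that retains the trace of the remaining moments. |
| 3. Candidates | Sample directions from these polynomials, and form a grid of combinations of each pair. |
| 4. Polishing | Refine and test every candidate, and record the new hyperplanes. Run Steps 1–4 for $k$ rounds. |
| 5. Fitting | Regress on products of at most $r$ recovered signs. |

*Table 1: The algorithm. Appendix A specifies each step.*

**Theorem 4.1.** *Let $f$ be a convex network of order $r$ satisfying Assumptions 2.2–2.3, or a monotone network of order $r$ satisfying Assumptions 2.2–2.4. Let $\varepsilon,\delta\in(0,1)$. There is an algorithm using at most*
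$$C_r\left(\frac{dk(1+\sigma)}{\omega\Delta\eta\,\varepsilon\delta}\right)^{Cr}$$
*examples and real-arithmetic operations, where $C$ is absolute and $C_r$ depends only on $r$, for which the following hold with probability at least $1-\delta$.*

1. *It outputs unit vectors $v_1,\dots,v_k$ with $\operatorname{dist}(v_i,u_i)\le\varepsilon$ after relabeling, and an efficiently evaluable $\widehat f$ with $\mathbb E(\widehat f-f)^2\le\varepsilon^2$.*
2. *In the convex case with $\sigma=0$, it outputs $v_i=\pm u_i$ exactly, and $\Pr_x[\widehat f(x)\ne f(x)]\le\varepsilon$.*

The number of hyperplanes may far exceed $d$, and their normals may have arbitrary linear dependencies. The hypothesis is an expansion of the form (1) or (2), and need not be convex or monotone. We do not claim to recover the grouping of hyperplanes into units.

For a positive sum of ReLUs, the proof of part 2 returns each $\pm w_i$ exactly. Under positive independence, the box relaxation of Anonymous (2026) then determines the signs.

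## 5 RELATED WORK

**One hidden layer.** Diakonikolas et al. (2026) and Zheng (2026) learn positive sums of ReLUs without Assumptions 2.2–2.3. At order one, their prediction guarantees are therefore stronger than ours in the convex case. Liu & Yan (2026) allow a fixed number of negative output weights, using a polynomial reweighting that restores positivity. We leave open whether Assumptions 2.2–2.3 can be dropped for prediction at every fixed order.

**Deeper networks and maxima.** Chen et al. (2021) learn bias-free ReLU networks of any depth, in time exponential in the size and inverse accuracy. General two-hidden-layer networks are hard even without noise, under cryptographic assumptions (Chen et al., 2022). Max-affine regression (Ghosh et al., 2022) concerns a single maximum. We know of no earlier polynomial-time guarantee, under pairwise separation and lower bounds on the jumps, for sums of polynomially many maxout units with four or more pieces.

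**Techniques we borrow.** Raising the degree of a moment while keeping a small subspace is due to Liu & Li (2022) and Diakonikolas & Kane (2025). We store these subspaces as the frames of Cao et al. (2026), which use tensor trains (Oseledets, 2011). Lemma A.1 is a version of their compression step. The overlap argument in Lemma A.8 also follows their work, and Zheng (2026) uses a related sampler. Reading a network's Laplacian as a measure on hyperplanes appears in Ongie et al. (2020), and Liu & Yan (2026) test that measure on thin strips. The new ingredients here are Lemmas A.5–A.7.

## 6 PROOF OVERVIEW AND KEY IDEAS

**Gated hyperplanes.** Integration by parts gives access to sums of the measures $\psi_i\gamma_{u_i}$. Convexity makes the total mass of the undiscovered hyperplanes positive. In the monotone case the mass is a vector, and positive independence keeps it away from zero.

**A gate is a signed mixture.** By the Dirichlet integral, multiplying $\gamma_u$ by an even number of signs $\operatorname{sign}(a_j^\top x)$ gives a signed mixture of ungated hyperplanes. Their normals are $u+\sum_j\lambda_ja_j$, with weights $\prod_jd\lambda_j/\lambda_j$. These normals fill a subspace of dimension at most $r$, so the moment matrices have polynomial rank.

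The negative weights are unavoidable. The even part of a maximum of four independent linear forms is the support function of an affine cuboctahedron. This polytope has triangular faces, so it is not a limit of sums of segments (Bolker, 1969).

**Conservation of trace.** Raising the degree multiplies a sum of squares by $\|u\|^2=1$, so it preserves the trace of a moment matrix. Restricting a symmetric matrix to its range also preserves its trace, whatever the signs of its eigenvalues. We can therefore carry a nonzero mass from degree zero to a polynomially large degree.

**Two directions suffice.** At that degree the polynomials concentrate on sharply defined directions, but none need be close to a hidden normal. However, the mixture is spread along rays leaving $u$, and after truncation its total variation is only polylogarithmic. A set carrying non-negligible mass must contain two well-separated points of one ray. Extrapolating from them gives $u$.

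**Peeling.** Separation lets us refine a coarse normal to any inverse-polynomial precision. A very thin slab then removes that hyperplane together with its unknown gate, and barely affects the others.

## A PROOFS FOR TRACTABILITY (THEOREM 4.1)

We count real arithmetic, comparisons, square roots, exponentials, and Gaussian and uniform draws. Singular value and symmetric eigenvalue decompositions have polynomial cost. The notation poly means a polynomial of absolute degree. Constants $C,C_r$ may change between lines.

The function dist is a metric on lines, and $\operatorname{dist}(u,v)\le\min\|u\pm v\|\le\sqrt2\operatorname{dist}(u,v)$.

### A.1 Hermite tests and frames

Let $\mathcal P_t$ be the space of real homogeneous polynomials of degree $t$ on $\mathbb R^d$. Give it the orthonormal basis $\mathsf e_\alpha(u)=\sqrt{t!/\alpha!}\,u^\alpha$, $|\alpha|=t$. The norm is the Frobenius norm of the symmetric coefficient tensor, so $\|PQ\|\le\|P\|\|Q\|$. For unit $v$, the polynomial $\kappa_v(u)=(v^\top u)^t$ has norm one and satisfies $\langle P,\kappa_v\rangle=P(v)$.

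Let $h_n$ be the orthonormal Hermite polynomials. Define $P\mapsto H_P$ linearly by $\mathsf e_\alpha\mapsto\prod_ah_{\alpha_a}(x_a)$. This is an isometry onto the degree-$t$ Hermite space, and it commutes with rotations. Thus, for unit $u$ and $x'\perp u$,
$$H_P(gu+x')=\sum_{n=0}^th_n(g)H^{(n)}(x'). \tag{4}$$
Here the $H^{(n)}$ are orthogonal in $L^2(\gamma_u)$, their squared norms sum to $\|P\|^2$, and $H^{(t)}=P(u)$. Since $|h_n(0)|\le1$,
$$\mathbb E_{\gamma_u}H_P=h_t(0)P(u),\qquad \|H_P\|_{L^2(\gamma_u)}\le\|P\|. \tag{5}$$
For even $t$, we have $h_t(0)^2=2^{-t}\binom t{t/2}\ge1/(t+1)$.

A *frame* is a vector $\Phi$ of polynomials in $\mathcal P_t$ such that $\|c^\top\Phi\|\le\|c\|$ for all $c$. It satisfies $\|\Phi(u)\|\le1$ on the unit sphere. If $Q$ has orthonormal columns, then $Q^\top\Phi$ is a frame. The vector $\Phi\otimes u$ is a frame of degree $t+1$, since symmetrization of tensors is a contraction.

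A *train* for $\Phi$ expresses its coefficient vector at $\alpha\in\{0,\dots,t\}^d$ as a matrix product $A_d[\alpha_d]\cdots A_1[\alpha_1]$. The product is zero unless $|\alpha|=t$. The *width* is the largest matrix dimension.

Equivalently, $\Phi$ is a product of $d$ matrices, the $a$-th of which has entries polynomial in the $a$-th coordinate. So widths add under stacking and multiply under products. From a train for $P$, we can evaluate $H_P$ and its first two derivatives in polynomial time by inserting the $h_n(x_a)$ or their derivatives.

**Lemma A.1 (Compression).** *Let $\Phi$ be a frame of degree $t$ with at most $K$ components, given as a train, and let $\xi\in(0,1)$. In polynomial time we can compute a frame $\Phi'$, as a train of width $\mathrm{poly}(K,d,t,1/\xi)$, with $\|\Phi'(u)-\Phi(u)\|\le\xi$ for every unit $u$.*

*Proof.* The coefficient array $A$ has squared Frobenius norm at most $K$. For $j=1,\dots,d-1$, flatten the current array with rows indexed by $(\alpha_1,\dots,\alpha_j)$, and keep its top $w$ singular values. This is tensor-train rounding. It runs in polynomial time on a train and leaves all these ranks at most $w$ (Oseledets, 2011).

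Each truncation applies an orthogonal projection to the $\alpha$ indices. It therefore increases neither the operator norm of $c\mapsto c^\top A$ nor the Frobenius norm. The discarded flattening has operator norm at most $\sqrt{K/w}$.

For unit $c,u$, the array $c\otimes(\mathsf e_\alpha(u)\mathbf 1_{|\alpha|=t})_\alpha$ has norm one. Splitting by the value of $\alpha_1+\dots+\alpha_j$ shows that its flattening has rank at most $t+1$. Hence each truncation changes $c^\top\Phi(u)$ by at most $\sqrt{K(t+1)/w}$.

Take $w=\lceil d^2K(t+1)/\xi^2\rceil$. Finally, zero the entries with $|\alpha|\ne t$. This is another orthogonal projection, and tracking the partial sums multiplies the width by at most $t+1$. □

### A.2 Estimating the hyperplane measures

Put $\mu_i=\psi_i\gamma_{u_i}$, and write $\mu_i(\varphi)=\int\varphi\,d\mu_i$. For a unit vector $q$, define
$$\mu^q=\sum_ib_i(q)\mu_i,\qquad b_i(q)=\begin{cases}1&\text{in the convex case},\\ q^\top u_i&\text{in the monotone case}.\end{cases}$$
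A *slab* of width $\tau\le1$ is a function $\chi_{v,\tau}(x)=\exp(-(v^\top x)^2/2\tau^2)$ with $v$ a unit vector. Under $\gamma_u$, the variable $v^\top x$ is centered Gaussian with standard deviation $D=\operatorname{dist}(u,v)$. Therefore
$$\mathbb E_{\gamma_u}\chi_{v,\tau}\le\frac\tau D,\qquad \mathbb E_{\gamma_u}(1-\chi_{v,\tau})\le\frac{D^2}{2\tau^2},\qquad \|1-\chi_{v,\tau}\|_{L^2(\gamma_u)}\le\frac{D^2}{\tau^2}. \tag{6}$$

**Lemma A.2 (Estimation).** *Let $\chi$ be a slab of width $\tau$, or one minus a sum of at most $k$ such slabs. Let $H$ be a polynomial of degree at most $t$ with Gaussian $L^2$ norm at most $2$. We can estimate $\mu^q(\chi H)$ to error $\xi$, with failure probability $\delta'$, from $\mathrm{poly}(d,k,t,1+\sigma,1/\tau,1/\xi,1/\delta')$ examples and evaluations of $H$ and its first two derivatives.*

*Proof.* As a distribution, $\nabla s_S=2\sum_{i\in S}s_{S\setminus\{i\}}u_i\,dA_i$, where $dA_i$ is surface measure on $u_i^\perp$. For (1), the weak gradient is $\sum_Ss_Sz_S$, so its divergence is $2\sum_i\psi_i\,dA_i$. For (2), $q^\top\nabla f=2\sum_i(q^\top u_i)\psi_i\,dA_i$. Integrating against $\varphi=\chi H$ times the Gaussian density gives
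$$\sqrt{\tfrac2\pi}\,\mu^q(\varphi)=\begin{cases}\mathbb E\big[y\,(\operatorname{tr}\nabla^2\varphi-2x^\top\nabla\varphi+(\|x\|^2-d)\varphi)\big]&\text{for (1)},\\ \mathbb E\big[y\,q^\top(x\varphi-\nabla\varphi)\big]&\text{for (2)}.\end{cases}$$
The function $\chi$ and its first two derivatives are $O(k/\tau^2)$. On polynomials of degree at most $t$, differentiating or multiplying by one coordinate increases the $L^2$ norm by a factor of at most $2\sqrt{t+1}$. Also $\mathbb E[y^2\mid x]\le\sigma^2+1+\|x\|^2$. Both statistics therefore have polynomial variance, and Chebyshev's inequality applies. □

### A.3 Main components and proof architecture

**Proposition A.3 (Steps 2 and 3: Candidates).** *Let $\beta,\rho,\delta'\in(0,1)$ and $R\subseteq[k]$. Let $\nu=\sum_{i\in R}b_i\mu_i$, where $|b_i|\le1$ and $|\nu(1)|\ge\beta$. There is a procedure that requests estimates of $\nu(H_P)$ for trains $P$ with $\|P\|\le1$, and outputs a list of unit vectors. With probability at least $1-\delta'$, the list contains some $v$ with $\|v-u_i\|\le\rho$ for some $i\in R$.*

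*Its running time, degrees and inverse requested accuracy are at most $C_r(dk/\beta\rho\delta')^{Cr}$. These bounds hold even if $|\nu(1)|<\beta$.*

**Proposition A.4 (Step 4: Polishing).** *Let $\rho_0=10^{-6}\Delta\omega^5/k$. There is a procedure that takes a unit vector $v$ and $\zeta,\delta'\in(0,1)$, and runs in time $\mathrm{poly}(d,1+\sigma,1/\rho_0,1/\zeta,1/\delta')$. With probability at least $1-\delta'$:*

- *it either rejects or returns $v'$ with $\operatorname{dist}(v',u_j)\le\zeta$ for some $j$;*
- *if $\|v-u_i\|\le\rho_0$, it returns $v'$ with $\operatorname{dist}(v',u_i)\le\zeta$.*

#### A.3.1 Proof of Theorem 4.1: finding the hyperplanes

Set $\beta=\eta\omega/\sqrt d$. Let $\xi<1$ be the accuracy requested by Proposition A.3 with $\rho=\rho_0$ and $\delta'=\delta/4k$. Choose $\tau$ with $2k^2\sqrt{\tau/\Delta}=\xi/2$. Finally choose $\zeta\le\min\{\tau^2,\Delta/8,\varepsilon\}$, small enough for Section A.6. The radius $\rho_0$ does not depend on $\zeta$, so these choices are not circular.

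We maintain vectors $v_j$, $j\notin R$, each within distance $\zeta$ of a different $u_j$. Initially $R=[k]$. Put $\chi=1-\sum_{j\notin R}\chi_{v_j,\tau}$.

For $i\ne j$ we have $\operatorname{dist}(u_i,v_j)\ge\Delta/2$. So (6) gives, for every $i$,
$$\|\chi-\mathbf 1_{i\in R}\|_{L^2(\gamma_{u_i})}\le2k\sqrt{\tau/\Delta}.$$
Let $\nu^q=\sum_{i\in R}b_i(q)\mu_i$. By (5) and Cauchy–Schwarz,
$$|\mu^q(\chi H_P)-\nu^q(H_P)|\le\xi/2\qquad\text{whenever }\|P\|\le1.$$
Thus Lemma A.2 answers all the requests of Proposition A.3 for $\nu^q$.

Suppose $R\ne\emptyset$. In the convex case, $\nu^q(1)\ge\omega$. In the monotone case, $\|\sum_{i\in R}\mu_i(1)u_i\|\ge\eta\omega$. In both cases some coordinate vector $q$ has $|\nu^q(1)|\ge\beta$.

Run Proposition A.3 for every coordinate vector $q$, and polish every candidate. Record a returned vector if its distance from each recorded vector exceeds $\Delta/2$. Since $\zeta\le\Delta/8$, this happens exactly when it approximates a new hyperplane. Each round therefore shrinks $R$, and $k$ rounds find all the hyperplanes.

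The number of estimates is bounded in advance. We use fresh examples for each and divide a failure probability of $\delta/4$ among them. The total failure probability so far is at most $\delta/2$, and the cost is within the stated bound. Section A.6 completes the proof.

### A.4 Proof of Proposition A.3

For $P\in\mathcal P_t$ with $t$ even, define
$$L(P)=\frac{\nu(H_P)}{h_t(0)}=\sum_{i\in R}\sum_Tb_ic_{i,T}L_{i,T}(P),\qquad L_{i,T}(P)=\frac{\mathbb E_{\gamma_{u_i}}[s_TH_P]}{h_t(0)}. \tag{7}$$
There are at most $k^r$ terms, and their coefficients have absolute sum at most $r$. Terms with $|T|$ odd vanish by the symmetry $x\mapsto-x$.

**Gates as mixtures.** Fix $i,T$ with $n=|T|$ even, and write $u=u_i$. Let $a_1,\dots,a_n$ be the normalized projections onto $u^\perp$ of the vectors $u_j$, $j\in T$. Put $w(\lambda)=u+\sum_j\lambda_ja_j$, so that $\|w(\lambda)\|\ge1$. For $M\ge2$, define
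$$I^M_{i,T}(P)=(-1)^{n/2}\int_{1/M\le|\lambda_j|\le M}\frac{P\big(w(\lambda)/\|w(\lambda)\|\big)}{\|w(\lambda)\|}\prod_{j=1}^n\frac{d\lambda_j}{\pi\lambda_j}. \tag{8}$$
For $n=0$ this means $P(u)$.

**Lemma A.5 (Mixture representation).** *For even $t$ and $P\in\mathcal P_t$,*
$$|L_{i,T}(P)-I^M_{i,T}(P)|\le C_r(t+1)^{3/2}M^{-1/2}\|P\|.$$

*Proof.* The case $n=0$ is (5). Otherwise, define the truncated Dirichlet integral
$$\operatorname{sg}_M(z)=\int_{1/M\le|\lambda|\le M}\frac{e^{\mathrm i\lambda z}}{\mathrm i\pi\lambda}\,d\lambda=\frac2\pi\int_{1/M}^M\frac{\sin\lambda z}{\lambda}\,d\lambda.$$
Standard bounds on the sine integral give $|\operatorname{sg}_M|\le2$ and
$$|\operatorname{sg}_M(z)-\operatorname{sign}z|\le|z|/M+C\min\{1,1/(M|z|)\}. \tag{9}$$

Write $x=gu+x'$, and let $\Theta_\theta(x')=\mathbb E_g[H_P(gu+x')e^{\mathrm i\theta g}]$. Fourier inversion and (5) give, for $w\ne0$,
$$\frac1{\sqrt{2\pi}}\int\Theta_\theta(x')\,d\theta=H_P(x'),\qquad \frac1{\sqrt{2\pi}}\int\mathbb E\big[H_P(x)e^{\mathrm i\theta w^\top x}\big]d\theta=\frac{h_t(0)P(w/\|w\|)}{\|w\|}.$$
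Insert the second identity into (8) and integrate over $\lambda$ first. The domain of $\lambda$ is compact and the integrand has Gaussian decay in $\theta$, so the exchange is valid. It gives
$$h_t(0)I^M_{i,T}(P)=\frac1{\sqrt{2\pi}}\int\mathbb E_{x'}\Big[\Theta_\theta(x')\prod_j\operatorname{sg}_M(\theta a_j^\top x')\Big]d\theta. \tag{10}$$
If we replace $\operatorname{sg}_M$ by sign, the product becomes $s_T(x')$, because $n$ is even. By the first identity, the right side then equals $h_t(0)L_{i,T}(P)$.

Each $a_j^\top x'$ is standard Gaussian. By (9), the replacement changes the product by at most $C_r(|\theta|/M+(M|\theta|)^{-1/2})$ in $L^2(\gamma_u)$. From (4) and $\mathbb E[h_l(g)e^{\mathrm i\theta g}]=(\mathrm i\theta)^le^{-\theta^2/2}/\sqrt{l!}$,
$$\|\Theta_\theta\|_{L^2(\gamma_u)}^2=e^{-\theta^2}\sum_{l\le t}\frac{\theta^{2l}}{l!}\|H^{(l)}\|^2\le\|P\|^2\min\{1,2^te^{-\theta^2/2}\}.$$
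By Cauchy–Schwarz and integration over $\theta$, the replacement changes (10) by at most $C_r(t+1)M^{-1/2}\|P\|$. Divide by $|h_t(0)|$. □

Letting $M\to\infty$ shows that $L_{i,T}(P)$ depends only on the values of $P$ on the unit sphere of $\operatorname{span}(u,a_1,\dots,a_n)$. This subspace has dimension at most $r$. We obtain two facts.

- **(F1)** $L(\|u\|^2P)=L(P)$.
- **(F2)** The bilinear form $(P,Q)\mapsto L(PQ)$ on $\mathcal P_t$ has rank at most $k^r(t+1)^{r-1}$.

**Parameters.** Given a degree $m$, put $K=k^r(m+1)^{r-1}$. Let $I^M$ be the sum in (7) with each even-$|T|$ term $L_{i,T}$ replaced by $I^M_{i,T}$. By Lemma A.5, we can choose $M=2^J$ with $J\le C_r\log(2km/\beta)$ such that
$$|L(P)-I^M(P)|\le\frac\beta{8m}\qquad\text{whenever }\deg P\le2m\text{ is even and }\|P\|\le2K. \tag{11}$$
The domain in (8) consists of $(4J)^n$ dyadic boxes, each of mass at most one under $\prod_j d\lambda_j/|\lambda_j|$. Hence
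$$|I^M(P)|\le r(4J)^{r-1}\sup_{\|u\|=1}|P(u)|. \tag{12}$$
Set
$$\vartheta=\frac\beta{4r(4J)^{r-1}},\qquad B=\frac{3^r}{\vartheta^2},\qquad \rho_1=\frac\rho{16B}.$$
Choose $m$ so that $m\ge64d/(\vartheta\rho_1^2)$. The right side grows only polylogarithmically in $m$, so we can take $m\le C_r(dk/\beta\rho)^6$.

**Lemma A.6 (Conservation of trace).** *In time $\mathrm{poly}(d,K,m,J^r,1/\beta)$, we can compute a frame $\Phi$ of degree $m$ with at most $K$ components such that $p(u)=\|\Phi(u)\|^2$ satisfies $|I^M(p)|\ge\beta/2$.*

*Proof.* Start from $\Phi_0=1$, for which $L(\|\Phi_0(u)\|^2)=\nu(1)$. Given $\Phi_t$ with $t<m$, let $\Psi=\Phi_t\otimes u$ and $\Gamma=(L(\Psi_a\Psi_b))_{a,b}$. Each $\Psi_a\Psi_b$ has norm at most one and a train of polynomial width. The matrix $\Gamma$ has at most $Kd$ rows. By (F1) and (F2),
$$\operatorname{tr}\Gamma=L(\|\Phi_t(u)\|^2),\qquad \operatorname{rank}\Gamma\le K.$$

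Request a symmetric estimate $\widehat\Gamma$ with operator error at most $\xi'$. Let $Q$ hold its eigenvectors for the $K$ eigenvalues of largest absolute value, or all of them if there are fewer. By Weyl's inequality, the other eigenvalues have absolute value at most $\xi'$. Thus
$$\big|L(\|Q^\top\Psi(u)\|^2)-\operatorname{tr}\Gamma\big|=|\operatorname{tr}Q^\top\Gamma Q-\operatorname{tr}\Gamma|\le2Kd\xi'.$$

Compress $Q^\top\Psi$ to accuracy $\xi'$ by Lemma A.1, and call the result $\Phi_{t+1}$. The two sums of squares differ by at most $2\xi'$ on the sphere, and by at most $2K$ in norm. By (11) and (12), compression changes $L$ by at most $2r(4J)^{r-1}\xi'+\beta/8m$.

Choose $\xi'$ so that each step changes $L$ by at most $\beta/4m$ in total. Then $\Phi=\Phi_m$ has $|L(p)|\ge3\beta/4$, and (11) finishes the proof. □

**Lemma A.7 (Two directions suffice).** *There are $i\in R$ and unit vectors $v,v'$ with $p(v),p(v')\ge\vartheta$ such that $u_i=cv+c'v'$ and $|c|,|c'|\le B$.*

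*Proof.* Some term has $|I^M_{i,T}(p)|\ge\beta/2r$. If $T=\emptyset$, take $v=v'=u_i$.

Otherwise put $F(\lambda)=p(w/\|w\|)/\|w\|\in[0,1]$, where $w=w(\lambda)$. On some dyadic box, $\int F\prod_jd\lambda_j/|\lambda_j|\ge2\vartheta$. Rescale and reflect the coordinates so that this box is $[1,2]^n$. The Lebesgue integral of $F$ is then at least $2\vartheta$, so $A=\{F\ge\vartheta\}$ has volume at least $\vartheta$.

Write a point of the box as $\ell\,(1,z)$, with $\ell\in[1,2]$ and $z\in[1/2,2]^{n-1}$. The Jacobian is at most $2^{n-1}$, and $z$ ranges over volume $(3/2)^{n-1}$. By Fubini, one such ray contains two points of $A$ whose parameters satisfy $\ell'-\ell\ge\vartheta/3^n$.

The corresponding normals are $w=u_i+\ell a$ and $w'=u_i+\ell'a$ for a single vector $a$. Hence
$$u_i=\frac{\ell'w-\ell w'}{\ell'-\ell}.$$
The inequality $F\ge\vartheta$ gives $p(w/\|w\|)\ge\vartheta$ and $\|w\|\le1/\vartheta$, and likewise for $w'$. After normalizing $w$ and $w'$, the coefficients are at most $2\cdot3^n/\vartheta^2\le B$. □

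**Lemma A.8 (Sampling directions).** *There is a sampler, running in expected polynomial time, that outputs two unit vectors. For each fixed unit $v$ with $p(v)\ge\vartheta$, with probability at least $\vartheta/4K$ one of them is within Euclidean distance $\rho_1$ of $\pm v$.*

*Proof.* For a standard complex Gaussian $z\in\mathbb C^d$ and $P,Q\in\mathcal P_m$, we have $\mathbb E[P(z)\overline{Q(z)}]=m!\langle P,Q\rangle$. Sample $z$ with density proportional to $\|\Phi(z)\|^2$ relative to this Gaussian. Output its normalized real and imaginary parts.

To sample, draw the coordinates in order. The train gives each conditional density in the form $\|\sum_{l\le m}g_lz_a^l/\sqrt{l!}\|^2$, where $\sum_l\|g_l\|^2=1$ and the Gram matrix of the vectors $g_l$ is computed by matrix products. This density is at most $\sum_{l\le m}|z_a|^{2l}/l!$. The bound is $m+1$ times a mixture of laws with uniform phase and Gamma-distributed squared modulus. So rejection sampling takes $m+1$ trials on average.

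Write $z=(v^\top z)v+z_\perp$, and let $G=\{\|z_\perp\|\le\rho_1|v^\top z|/4\}$. On $G$, one of the two outputs is within $\rho_1$ of $\pm v$.

Under the density $|\kappa_v(z)|^2/m!$, the variable $|v^\top z|^2$ is Gamma$(m+1)$, and $z_\perp$ is an independent standard complex Gaussian. By Markov's inequality, $G^c$ has probability at most $16d/(m\rho_1^2)\le\vartheta/4$ under this law.

Take a real unit vector $c$ such that $P=c^\top\Phi$ has $P(v)=\|\Phi(v)\|$. Split $\langle P,\kappa_v\rangle$ over $G$ and $G^c$, and use $\|P\|\le1$:
$$\sqrt\vartheta\le\big(\mathbb E[|P(z)|^2\mathbf 1_G]/m!\big)^{1/2}+\sqrt\vartheta/2.$$
Since $\|\Phi(z)\|\ge|P(z)|$ and $\mathbb E\|\Phi(z)\|^2\le K\,m!$, our sample lies in $G$ with probability at least $\vartheta/4K$. □

**Completion of the proof.** Run the sampler $\lceil(4K/\vartheta)\log(4/\delta')\rceil$ times. With probability at least $1-\delta'/2$, both vectors of Lemma A.7 are approximated up to sign. Stop if the time spent exceeds $2/\delta'$ times the bound on its expectation. If $\Phi=0$, return the empty list.

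For every pair of sampled vectors, list all normalized nonzero combinations with coefficients in $(\rho/8)\mathbb Z\cap[-B,B]$. One combination is within $2B\rho_1+\rho/4\le\rho/2$ of $u_i$, and hence within $\rho$ after normalization.

All costs are polynomial, of absolute degree, in $d,K,m,1/\vartheta,1/\rho,1/\delta'$, up to factors $C_r$. This gives the stated bound. □

### A.5 Proof of Proposition A.4

**One refinement step.** Suppose $\|v-u_i\|\le\rho\le\rho_0$. Put $\tau=\rho/\sqrt\omega$, $\chi=\chi_{v,\tau}$ and $\Sigma=\mu^v(\chi\,xx^\top)$. Let $w$ be a unit vector, and write $D=\operatorname{dist}(w,u_i)$.

Consider first hyperplane $i$. By (6), $\mu_i(\chi)\ge\omega/2$. Under $\gamma_{u_i}$, the event $|w^\top x|<\omega D/4$ has probability at most $\omega/4$. Since $0\le\psi_i\chi\le1$ and $b_i(v)\ge1/2$, this hyperplane contributes at least $\omega^3D^2/128$ to $w^\top\Sigma w$. It contributes zero when $w=u_i$.

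For $j\ne i$, (6) gives $\mathbb E_{\gamma_{u_j}}\chi\le2\tau/\Delta$. The normalized measure $\chi\gamma_{u_j}$ is centered Gaussian, with covariance at most $I$ and $\operatorname{Var}(v^\top x)\le\tau^2$. Under it,
$$\mathbb E(w^\top x)^2\le2\tau^2+2\operatorname{dist}(w,v)^2\le6(\tau^2+D^2).$$
So the other hyperplanes together contribute at most $(12k\tau/\Delta)(\tau^2+D^2)$ in absolute value.

Estimate $\Sigma$ to operator error $k\tau^3/\Delta$ by Lemma A.2. Let $w$ be a unit eigenvector for the smallest eigenvalue of the estimate. Comparing $w$ with $u_i$ gives
$$\frac{\omega^3D^2}{128}-\frac{12k\tau}\Delta(\tau^2+D^2)\le\frac{14k\tau^3}\Delta.$$
The choice of $\rho_0$ ensures $12k\tau/\Delta\le\omega^3/256$. Therefore
$$D^2\le\frac{6656\,k\rho^3}{\Delta\omega^{9/2}}\le\frac{\rho^2}{16}.$$
Choosing the sign with $w^\top v\ge0$ gives $\|w-u_i\|\le\rho/2$.

**Iteration and test.** Apply this step to the input with $\rho=\rho_0,\rho_0/2,\dots$, until $\tau=\rho/\sqrt\omega$ satisfies $10k\tau/\omega\le\zeta$. For the current vector $v$, estimate $\mu^v(\chi_{v,\tau})$ to error $\omega/20$. Return $v$ if the estimate is at least $3\omega/20$, and reject otherwise.

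If the input was within $\rho_0$ of $u_i$, then $\|v-u_i\|\le\rho\le\zeta$. The tested value is at least $\omega/4-2k\tau/\Delta\ge\omega/5$, so $v$ is returned.

Conversely, a returned vector has $\mu^v(\chi_{v,\tau})\ge\omega/10$. By (6), some $j$ then has $\operatorname{dist}(v,u_j)\le10k\tau/\omega\le\zeta$. □

### A.6 Proof of Theorem 4.1: fitting and exact recovery

We now have $\operatorname{dist}(v_i,u_i)\le\zeta$ for all $i$. Replacing $u_i$ by $-u_i$ only changes signs of the coefficients in (1) and (2), so assume $u_i^\top v_i>0$. At a Gaussian point, $\widehat s_i=\operatorname{sign}(v_i^\top x)$ differs from $s_i$ with probability at most $\zeta$.

**Part 1.** Use the features $\widehat s_S(x)x_a$ in the convex case and $\widehat s_S(x)$ in the monotone case. There are at most $N=d(k+1)^r$ of them.

The true coefficients lie in the Euclidean unit ball. By Cauchy–Schwarz, using them with these features gives $L^2$ error at most $3(r\zeta)^{1/4}$. Choose $\zeta$ so that this is at most $\varepsilon/2$.

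Estimate the Gram matrix of the features, and their correlations with $y$, to entrywise error $\varepsilon^2/(100N)$. This determines the squared loss, up to an additive constant, within $\varepsilon^2/20$ throughout the unit ball. Minimizing the empirical convex quadratic over the ball to accuracy $\varepsilon^2/4$ gives $\mathbb E(\widehat f-f)^2\le\varepsilon^2$.

**Part 2.** Draw $n$ fresh examples. For each $i$, also draw $n'$ unlabeled Gaussian points and reflect them in $u_i^\perp$. We use only the sign patterns of these auxiliary points.

The algorithm computes all patterns and reflections with the $v_i$ in place of the $u_i$. Each computed sign is wrong with probability $O(\zeta)$. We choose $n'$ first, then $n$, and then $\zeta$, so that all signs are correct except with probability $\delta/10$.

The examples give linear equations $y=\sum_Ss_S(x)z_S^\top x$ in the unknown coefficients. Call a cell of the hyperplane arrangement *determined* if all solutions give the same gradient $\sum_Ss_Sz_S$ on it. That gradient is then the true one.

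At almost every point of an undetermined cell, the feature vector $(s_S(x)x)_S$ lies outside the span of those of the examples. Among $n+1$ vectors in $\mathbb R^N$, at most $N$ lie outside the span of the others. By exchangeability, the undetermined cells have expected Gaussian measure at most $N/(n+1)$.

Take $n\ge CN(kn'+1/\varepsilon)/\delta$. Except with probability $\delta/10$, the undetermined cells then have measure at most $\varepsilon$ and contain no auxiliary point.

Suppose the patterns of a point and its reflection differ only in coordinate $i$. Their cells share a facet, so the difference of their gradients is a multiple of $u_i$. It remains to show that a nonzero difference is found.

Write the point as $gu_i+x'$, and put $\tau_0=\omega\Delta/2k$. Consider the event that $\psi_i(x')>0$, that $|u_j^\top x'|>\tau_0$ for all $j\ne i$, and that $|g|\le\tau_0$. Its probability is at least
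$$\Big(\omega-\frac{k\tau_0}\Delta\Big)\frac{\tau_0}2=\frac{\omega^2\Delta}{8k}.$$
On this event only sign $i$ changes, and the gradient difference is $\pm2\psi_i(x')u_i\ne0$. So $n'=\lceil8k\log(10k/\delta)/(\omega^2\Delta)\rceil$ points reveal every $\pm u_i$ exactly, except with probability $\delta/10$.

Orient each exact normal toward $v_i$, and combine these normals with any solution of the linear system. The resulting function equals $f$ on every determined cell.

The quantities $n$, $n'$ and $1/\zeta$ are within the bound of the theorem, and the total failure probability is at most $\delta$. □
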